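\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\JS}{JS}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\I}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Heat trace and CLSI]{Complete logarithmic Sobolev inequality for hypercontractive Markov semigroups with finite heat trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $e^{-tA}$ be a symmetric Markov semigroup on a probability space which satisfies the scalar logarithmic Sobolev inequality with constant $\alpha$, and suppose that $\dd=\log\Tr e^{-sA}$ is finite for some $s$. We prove that $A^\theta$, $0<\theta<1$, satisfies the modified logarithmic Sobolev inequality for matrix valued functions of every size, with constant $c(1-\theta)(s+\alpha^{-1}\log\log(16+\dd))^{-\theta}$. For subordinated sub-Laplacians this replaces the return time in the known estimates by a time which is only doubly logarithmic in the dimension parameter $\dd$. For $A$ itself we obtain the constant $c(s+\alpha^{-1}\log(2+\dd))^{-1}$. Neither result requires compactness or a bounded heat kernel.
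\end{abstract}
\maketitle

\section{Introduction}

Since the work of Gross \cite{Gr}, logarithmic Sobolev inequalities have served as a substitute for heat kernel bounds in high dimension and on noncompact spaces. For matrix valued functions this substitution is still incomplete. Without curvature assumptions, the standard way to control their entropy is to wait until the heat kernel is uniformly close to $1$. In this paper we show that, for a hypercontractive semigroup with finite trace, matrix entropy can be controlled much earlier, and even when the kernel is never bounded.

Let $P_t=e^{-tA}$ be a symmetric Markov semigroup on a standard probability space $(\Omega,\mu)$, with expectation $\E$ and Dirichlet form $\En$. For $f:\Omega\to\M_n^+$ we put
\[ \Ent(f)=\E\tr f(\log f-\log\E f),\qquad \I_A(f)=\E\tr(Af\log f). \]
The scalar logarithmic Sobolev inequality, \emph{$\alpha$-LSI} for short, is
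\[ \alpha\Ent(h^2)\le 4\En(h,h) \]
for real valued $h$. Following Gao, Junge and LaRacuente \cite{GJL}, we say that $A$ satisfies the complete logarithmic Sobolev inequality \emph{$\lambda$-CLSI} if
\[ \lambda\Ent(f)\le\I_A(f) \]
for all $n$ and all $f:\Omega\to\M_n^+$ in the form domain with $f$ and $f^{-1}$ bounded. We write $\lambda(A)$ for the best constant. For a diffusion the case $n=1$ is exactly $\lambda$-LSI.

The main theorem of \cite{GJL} concerns the sub-Laplacian $\Delta_X$ of a H\"ormander system on a compact connected manifold. It establishes a gradient condition, called $\Gamma\En$, for the fractional powers, and deduces that
\begin{equation}\label{old}
\lambda(\Delta_X^\theta)\ge c\,\theta^2(1-\theta)\,t_0^{-\theta},\qquad 0<\theta<1.
\end{equation}
Here $t_0$ is the \emph{return time}, at which the heat kernel first satisfies $|p_t-1|\le1/2$. Later CLSI was proved for the Laplace--Beltrami operator on compact manifolds \cite{LJL,BGJ}, for symmetric generators on matrix algebras \cite{GR}, and for the sub-Laplacian on $SU(2)$ \cite{GG}. The best general estimate we know is due to Gao, Junge, LaRacuente and Li \cite{GJLL}. They prove $\lambda(A)\ge c/t_0$, which gives $\lambda(A^\theta)\ge (c/t_0)^{\theta}$. For finite dimensional algebras, Gao and Wang \cite{GW} recently derived CLSI from a spectral gap together with a completely bounded $L_2\to L_q$ estimate in amalgamated norms.

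The return time is necessarily at least logarithmic in the dimension. Indeed, $\Tr P_{t_0}\le3/2$, so that
\begin{equation}\label{barrier}
t_0\ge\lambda_1^{-1}\log(2m_1)
\end{equation}
if the spectral gap $\lambda_1$ has multiplicity $m_1$. Our aim is to get below this time. We use the following scalar hypothesis.
\begin{enumerate}
\item[(H)] $A$ satisfies $\alpha$-LSI for some $\alpha>0$, and $\dd=\log\Tr e^{-sA}<\infty$ for some $s\ge0$.
\end{enumerate}
The parameter $\dd$ is additive under products, and for $s\approx1/\alpha$ it plays the role of the dimension. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{main}
Assume {\rm(H)} and let $t_*=s+C\alpha^{-1}\log\log(16+\dd)$. Then
\begin{equation}\label{half}
\Ent(P_tf)\le\tfrac12\Ent(f),\qquad t\ge t_*,
\end{equation}
for every bounded positive matrix valued function $f$. Consequently,
\[ \lambda(A^\theta)\ge\tfrac12(1-\theta)\,t_*^{-\theta},\qquad 0<\theta<1. \]
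\end{theorem}

Every H\"ormander system on a compact connected manifold satisfies (H) for every $s>0$. For the sub-Laplacian on the CR sphere $S^{2m+1}$, for example, the return time gives at best the order $(m/\log m)^\theta$. For fixed $\theta$, Theorem \ref{main} gives $(m/\log\log m)^\theta$, and the true constant is $O(m^\theta)$.

At the endpoint $\theta=1$ we obtain a single logarithm, still without any bound on the kernel.

\begin{theorem}\label{endpoint}
Assume {\rm(H)}. Then $\lambda(A)\ge c\,\big(s+\alpha^{-1}\log(2+\dd)\big)^{-1}$.
\end{theorem}

A finite return time implies (H) with $s=t_0$, $\dd\le1$ and $\alpha\ge c/t_0$, see \cite{DSC,GJLL}. Thus, for classical semigroups and up to an absolute constant, Theorem \ref{endpoint} contains the estimate of \cite{GJLL}. It also leads to a noncompact version of the sub-Laplacian theorem.

\begin{cor}\label{noncompact}
Let $X$ be a left invariant H\"ormander system on a connected unimodular Lie group with Haar measure $dx$. Let $V\ge0$ be locally Lipschitz for the control distance, with $\int e^{-V/2}dx<\infty$ and $|XV|^2\le K(1+V)$ for some $K$. Let $\mu=Z^{-1}e^{-V}dx$ be the associated probability measure, and let $A$ be the generator of $\int|Xh|^2d\mu$. Then $A$ satisfies CLSI if and only if it satisfies the scalar LSI.
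\end{cor}

The new tool behind Theorem \ref{main} is a comparison of $P_tf$ with $P_t(f\otimes f)$. Scalar hypercontractivity shows that the tensor square doubles the entropy, up to an error controlled by $e^{-\alpha t}$. On the other hand, the heat trace bounds the entropy of every tensor power. After about $\log\dd$ doublings the two facts force $\Ent(P_tf)$ to be small. It therefore suffices that $e^{\alpha t}$ exceeds a fixed power of $\log\dd$.

We do not remove the dependence on $\dd$, and our absolute constants are very large. The results concern CLSI only, since $\Gamma\En$ may fail under (H).

Section 2 collects the facts on relative entropy that we need. Section 3 contains the tensor square argument and a small set estimate for matrices. Theorems \ref{main} and \ref{endpoint} are proved in Sections 4 and 5. Section 6 treats sub-Laplacians and representations, and Section 7 gives examples and open problems. The proof of Theorem \ref{main} runs as follows:
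\[ \text{(H)}\ \overset{\ref{defective}}{\Longrightarrow}\ \text{entropy bound}\ \overset{\ref{small}}{\Longrightarrow}\ \text{small sets}\ \overset{\ref{tail},\,\ref{bulk}}{\Longrightarrow}\ \text{entropy decay}\ \Longrightarrow\ \text{CLSI for }A^\theta . \]

\section{Relative entropy and Fisher information}

\subsection{Matrix inequalities}
For positive definite matrices $a,b$ let
\[ D(a\|b)=\tr(a\log a-a\log b-a+b). \]
This function is nonnegative, jointly convex and homogeneous, and $\Ent(f)=\E D(f\|\E f)$. Let $J_b(x)=\int_0^1b^rxb^{1-r}dr$. Its inverse is the derivative of the logarithm at $b$. By \cite{SBT},
\begin{equation}\label{sbt}
J_b^{-1}(x)=\int_{\mathbb R}b^{-(1+ir)/2}\,x\,b^{-(1-ir)/2}\,\beta(r)\,dr,
\end{equation}
where $\beta(r)=\frac\pi2(1+\cosh\pi r)^{-1}$ is a probability density. In particular $J_b^{-1}$ is a positive map and $J_b^{-1}(b)=1$.

For self-adjoint $x$ we write
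\[ \|x\|_b^2=\tr xJ_b^{-1}(x),\qquad \chi(a,b)=\|a-b\|_{a+b}^2 .\]
The form $\tr xJ_b(x)$ is increasing in $b$. The form $\|x\|_b^2$ is decreasing and homogeneous of degree $-1$ in $b$, and jointly convex in $(x,b)$ \cite{Li}. Taylor's formula on the segment from $b$ to $a$ gives
\[ D(a\|b)=\int_0^\infty\|a-b\|_{b+ra}^2\frac{dr}{(1+r)^2}. \]
As $\|a-b\|^2_{b+ra}$ decreases in $r$, we have $\frac12\chi(a,b)\le D(a\|b)\le\|a-b\|_b^2$ and
\begin{equation}\label{comp}
\frac14\int_0^1\|a-b\|_{b+ra}^2dr\le D(a\|b)\le\frac32\int_0^1\|a-b\|_{b+ra}^2dr.
\end{equation}
Applying the first pair of bounds to $a$ and the midpoint, we get
\begin{equation}\label{mid}
\tfrac1{12}\chi(a,b)\le D\big(a\big\|\tfrac{a+b}2\big)\le\tfrac12\chi(a,b).
\end{equation}
For self-adjoint $y$, the inequality $D(a\|e^{\log b+y})\ge0$ and the Golden--Thompson inequality give
\begin{equation}\label{gibbs}
\tr ay\le D(a\|b)+\tr(e^{\log b+y}-b)\le D(a\|b)+\tr b(e^y-1).
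\end{equation}

We also use four deeper results. Here $\{a>b\}$ denotes the support projection of $(a-b)_+$.
\begin{enumerate}
\item[i)] Frenkel's formula \cite{Fr}, in the form of \cite{HT}:
\begin{equation}\label{frenkel}
D(a\|b)=\int_0^1\tr(rb-a)_+\frac{dr}r+\int_1^\infty\tr(a-rb)_+\frac{dr}r.
\end{equation}
\item[ii)] The operator layer cake theorem of Cheng and Liu \cite{CL}:
\begin{equation}\label{cake}
J_b^{-1}(a)=\int_0^\infty\{a>rb\}\,dr.
\end{equation}
\item[iii)] Stahl's theorem \cite{St}: $\tr e^{\log b+\nu y}=\int e^{\nu r}d\pi(r)$ for a positive measure $\pi$ on $[-\|y\|,\|y\|]$. The second moment of $\pi$ is $\tr yJ_b(y)$, and hence for $\nu>0$
\begin{equation}\label{stahl}
\tr(e^{\log b+\nu y}-b-\nu by)\le\tfrac12\nu^2e^{\nu\|y\|}\tr yJ_b(y).
\end{equation}
\item[iv)] Virosztek's theorem \cite{Vi}: the square root of
$\JS(a,b)=\frac12D(a\|\frac{a+b}2)+\frac12D(b\|\frac{a+b}2)$ is a metric on the positive cone.
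\end{enumerate}

\subsection{Semigroups and Fisher information}
From now on we assume (H). By Gross' theorem \cite{Gr}, $P_t$ and $P_t\otimes P_t$ are contractions from $L_p$ to $L_q$ whenever $q-1\le e^{\alpha t}(p-1)$. The spectral gap is at least $\alpha/2$. For $t\ge s/2$ the operator $P_t$ has a symmetric kernel $p_t\ge0$, and
\begin{equation}\label{w}
w_t(x)=\int p_t(x,y)^2d\mu(y)\quad\text{satisfies}\quad \E w_t=\Tr P_{2t}\le e^{\dd}.
\end{equation}
We will also use the scalar entropy inequality
\begin{equation}\label{entineq}
\E h\log w\le\Ent(h)+\E h\cdot\log\E w,\qquad h\ge0,\ w>0.
\end{equation}

If $f$ is in the form domain and $f,f^{-1}$ are bounded, then $\log f$ is in the form domain, and $\I_A(f)=\lim_{t\to0}t^{-1}\I_{I-P_t}(f)$. Moreover,
\begin{equation}\label{step}
\I_{I-P_t}(f)=\Ent(f)-\Ent(P_tf)+\E D(P_tf\|f).
\end{equation}
The entropy difference lemma of \cite{GJLL} states that
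$\E D(f\|P_tg)\le\E D(f\|g)+\I_{I-P_t}(f)$
for positive $g$ with $g,g^{-1}$ bounded. Applying it $k$ times with step $t/k$ and letting $k\to\infty$ gives
\begin{equation}\label{diff}
\E D(f\|P_tg)\le\E D(f\|g)+t\,\I_A(f).
\end{equation}

\section{Kernel estimates and tensor squares}

In this section and the next, $T=P_t$ with $t\ge s$, and $\eta=e^{-\alpha t}$. If $v\ge0$ is a scalar function with $\E v=1$, then
\begin{equation}\label{hyper}
\|Tv\|_2^2\le\|v\|_{1+\eta}^2\le\|v\|_\infty^{\vartheta},\qquad\vartheta=\frac{2\eta}{1+\eta}\le\min(1,2\eta).
\end{equation}

\subsection{Doubling the entropy}
We call $f:\Omega\to\M_n^+$ \emph{$K$-admissible} if $\E\tr f=1$, $\tr f\ge1/2$, and $f\le K\omega$ for a constant matrix $\omega\ge0$ with $\tr\omega\le1$. Necessarily $K\ge1$.

\begin{lemma}\label{two}
Let $f$ be $K$-admissible, $h=\tr f$ and $f'=f\otimes f/h$. Then $\tr f'=h$, the function $f'$ is $2K^2$-admissible, and
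\[ 2\Ent(Tf)\le\Ent(Tf')+\log2+4\eta\log K. \]
\end{lemma}

\begin{proof}
The first two assertions are clear. The function $(1-\eps)f+\eps1/n$ is again $K$-admissible, so by continuity we may assume that $f^{-1}$ is bounded. Put
\[ g=Tf,\quad g'=Tf',\quad\sigma=\E f,\quad\rho=\E f',\quad\tilde\rho=\E\frac{g\otimes g}{Th}. \]
Both partial traces of $g'$ equal $g$, and both partial traces of $\rho$ equal $\sigma$. Expanding the logarithms and then using joint convexity, we find
\begin{align}
2\Ent(g)-\Ent(g')&=\Ent(Th)+D(\rho\|\sigma\otimes\sigma)-\E D\Big(g'\Big\|\frac{g\otimes g}{Th}\Big)\notag\\
&\le\Ent(Th)+D(\rho\|\sigma\otimes\sigma)-D(\rho\|\tilde\rho)\notag\\
&=\Ent(Th)+\tr\rho\big(\log\tilde\rho-\log(\sigma\otimes\sigma)\big).\label{inter}
\end{align}
Since $h\le K$, Jensen's inequality and \eqref{hyper} give
\[ \Ent(Th)\le\log\|Th\|_2^2\le2\eta\log K. \]

For the second term we use the operator concavity of the logarithm. It gives $\log a-\log b\le\log\tau-1+\tau^{-1}J_b^{-1}(a)$ for every $\tau>0$. Optimizing in $\tau$, we obtain for every density matrix $\phi$
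\begin{equation}\label{jensen}
\tr\phi(\log a-\log b)\le\log\tr\phi J_b^{-1}(a).
\end{equation}
Let $\phi_z=f(z)/h(z)$, so that $\rho=\int\phi_z\otimes\phi_z\,h(z)d\mu(z)$. Define
\begin{align*}
v_{z,r}(x)&=\tr\big(\phi_z\,\sigma^{-(1+ir)/2}f(x)\,\sigma^{-(1-ir)/2}\big),\\
k_{z,r}&=\tr\big(\phi_z\,\sigma^{-(1+ir)/2}\,\omega\,\sigma^{-(1-ir)/2}\big).
\end{align*}
The $v_{z,r}$ are the likelihood ratios of a rotated ``pretty good measurement'', compare \cite{CL}. They satisfy
\[ 0\le v_{z,r}\le Kk_{z,r},\qquad\E v_{z,r}=1,\qquad\int k_{z,r}\,h(z)d\mu(z)=\tr\omega\le1. \]
Since $Th\ge1/2$, we have $\tilde\rho\le2\E(g\otimes g)$. For $b=\sigma\otimes\sigma$ the integrand in \eqref{sbt} factorizes, and therefore
\[ \tr(\phi_z\otimes\phi_z)J_{\sigma\otimes\sigma}^{-1}(\tilde\rho)\le2\int\|Tv_{z,r}\|_2^2\,\beta(r)dr\le2\int(Kk_{z,r})^\vartheta\beta(r)dr. \]
We apply \eqref{jensen} to $\phi_z\otimes\phi_z$ and integrate against the probability measure $h\,d\mu$. By concavity of $\log x$ and $x^\vartheta$, the second term in \eqref{inter} is at most $\log2+\vartheta\log K$.
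\end{proof}

\begin{prop}\label{defective}
Let $N\in\mathbb N$ satisfy $2^N\ge\dd$, and put $\kappa=2N\eta+2^{-N}$. Then every $K$-admissible $f$ satisfies
\[ \Ent(Tf)\le2+\kappa\log(2K). \]
\end{prop}

\begin{proof}
Let $f_0=f$ and $f_{j+1}=f_j'$. Then $\tr f_j=h$, and $f_j$ is $K_j$-admissible with $2K_j=(2K)^{2^j}$. We multiply the inequality of Lemma \ref{two} for $f_j$ by $2^{-j-1}$ and sum over $j<N$:
\[ \Ent(Tf)\le2^{-N}\Ent(Tf_N)+\log2+2N\eta\log(2K). \]
By joint convexity,
\[ D(Tf_N(x)\|\E f_N)\le\int\big(p_t(x,z)\log p_t(x,z)-p_t(x,z)+1\big)h(z)d\mu(z). \]
Integrating in $x$ and using Jensen's inequality, \eqref{entineq} and \eqref{w}, we get
\[ \Ent(Tf_N)\le\E h\log w_t\le\Ent(h)+\dd\le\log K+\dd. \qedhere\]
\end{proof}

\subsection{Small sets}
In the scalar case, hypercontractivity implies that $T1_S$ is rarely large when $\mu(S)$ is small. We now prove a version of this fact in which $1_S$ is replaced by a matrix valued function $0\le Q\le1$.

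\begin{lemma}\label{flat}
Let $Q:\Omega\to\M_n$ satisfy $0\le Q\le1$ and $\E Q\le\delta$. Let $\kappa$ be as in Proposition \ref{defective}. If $\eps>0$ and $\eps\log(1/\delta)\ge12$, then
\[ \E\tr(TQ-\eps)_+\le2n\,\delta^{\eps/(4\kappa)}. \]
\end{lemma}

\begin{proof}
Let $\Pi=\{TQ>\eps\}$ and $m=\E\tr \Pi$. It suffices to bound $m$, and we may assume $m>0$. The function $f=\frac \Pi{2m}\oplus\frac12$ with values in $\M_{n+1}$ is $(n/m)$-admissible. The function $y=\log(1/\delta)Q\oplus0$ satisfies $e^y-1\le\delta^{-1}Q\oplus0$, so $\E(e^y-1)\le1$. By \eqref{gibbs} and the symmetry of $T$,
\[ \Ent(Tf)\ge\E\tr(f\,Ty)-1\ge\tfrac\eps2\log(1/\delta)-1. \]
Proposition \ref{defective} now yields $\frac\eps4\log(1/\delta)\le\kappa\log(2n/m)$.
\end{proof}

The next step removes the matrix size. We fix
\[ R=200,\qquad\delta_0=e^{-108R}. \]

\begin{prop}\label{small}
Let $t\ge s+C\alpha^{-1}\log\log(16+\dd)$. If $0\le Q\le1$ and $\E Q\le\delta\le\delta_0$, then
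\[ \E\tr(TQ-1/R)_+\le\delta^R\,\E\tr Q. \]
\end{prop}

\begin{proof}
Let $k$ and $N$ be the least integers with
\[ 2^k\ge R+1+\dd,\qquad2^N\ge\dd+32R(R+3)k^2. \]
Both are $O(\log(16+\dd))$. Hence, if $C$ is large enough,
\begin{equation}\label{kappa}
\kappa=2N\eta+2^{-N}\le\frac1{16R(R+3)k^2}\quad\text{and}\quad\|P_{t-s/2}\|_{2\to4}\le1.
\end{equation}
Put $\delta_i=\delta^{2^i}$. For $0\le i<k$ let $e_i$ be the spectral projection of $\E Q$ for $(\delta_i^2,\delta_i]$, and let $c_i=\frac1{4(i+1)^2}$. Let $e_k$ be the spectral projection for $[0,\delta_k]$, and let $c_k=\frac12$. Write $Q_i=e_iQe_i$. Since $\sum c_i\le1$, the Cauchy--Schwarz inequality gives $TQ\le\sum_ic_i^{-1}TQ_i$. Thus
\[ \tr(TQ-1/R)_+\le\sum_{i=0}^kc_i^{-1}\tr(TQ_i-c_i/R)_+. \]
We claim that the $i$-th term has expectation at most $\delta^R\E\tr Q_i$.

For $i<k$ we apply Lemma \ref{flat} on the range of $e_i$, with $\delta_i$ and $\eps=c_i/R$. Its hypothesis holds because $2^i/(i+1)^2\ge4/9$. By \eqref{kappa} the exponent is at least $R+3$. Since $\tr e_i\le\delta_i^{-2}\E\tr Q_i$, the expectation is at most $2c_i^{-1}\delta_i^{R+1}\E\tr Q_i$. This proves the claim for $i<k$, as $2\delta_i\le c_i$.

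For $i=k$ let $S=P_{s/2}Q_k$. For a unit vector $\xi$ we have
\[ \|S(x)\xi\|^2\le w_{s/2}(x)\,\E\|Q_k\xi\|^2\le w_{s/2}(x)\delta_k. \]
Hence $\E\|S\|^2\le e^\dd\delta_k$. Also $\E\|S\|_{HS}^2\le\E\tr Q_k$. For either norm, $\|TQ_k\|\le P_{t-s/2}\|S\|$ pointwise. Cauchy--Schwarz and the second part of \eqref{kappa} give
\[ \E\tr(TQ_k)^4\le\E\big(\|TQ_k\|^2\|TQ_k\|_{HS}^2\big)\le e^\dd\delta_k\,\E\tr Q_k\le\delta^{R+1}\E\tr Q_k. \]
Finally, $2(x-\frac1{2R})_+\le16R^3x^4$ and $16R^3\delta\le1$. This proves the claim for $i=k$. Summing over $i$ completes the proof.
\end{proof}

\section{From small sets to entropy decay}

Let $f:\Omega\to\M_n^+$ be such that $f$ and $f^{-1}$ are bounded, and put $\sigma=\E f$ and $g=Tf$. As in Gao and Wang \cite[Lemma 3.2]{GW}, we use Frenkel's formula to split $D(g\|\sigma)$ into a midpoint term and a tail. Apply \eqref{frenkel} to the pair $g,\frac{g+\sigma}2$ and substitute $2r/(1+r)$ for $r$. The result is the formula \eqref{frenkel} for the pair $g,\sigma$ with the additional weight $(1+r)^{-2}$. Together with \eqref{mid}, this gives for every $L\ge1$
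\begin{equation}\label{split}
\Ent(g)\le\frac{(1+L)^2}2\,\E\chi(g,\sigma)+\int_L^\infty\E\tr(g-r\sigma)_+\frac{dr}r.
\end{equation}
We take $L=2/\delta_0$, which is an absolute constant.

\subsection{The tail}

\begin{lemma}\label{tail}
For $t$ as in Proposition \ref{small}, the integral in \eqref{split} is at most $\frac14\Ent(f)$.
\end{lemma}

\begin{proof}
We use the Nussbaum--Szko\l a representation \cite{NS}. Let $(a_i,\xi_i)$ and $(b_j,\zeta_j)$ be the eigenvalues and orthonormal eigenvectors of $f(x)$ and $\sigma$. Then
\[ D(f\|\sigma)=\sum_{i,j}|\langle\xi_i,\zeta_j\rangle|^2\Big(a_i\log\frac{a_i}{b_j}-a_i+b_j\Big), \]
and each bracket is at least $a_i(\log(a_i/b_j)-1)_+$. Therefore
\begin{equation}\label{ns}
\int_e^\infty M(\gamma)\frac{d\gamma}\gamma\le\Ent(f),\qquad\text{where}\quad M(\gamma)=\E\sum_{a_i>\gamma b_j}a_i|\langle\xi_i,\zeta_j\rangle|^2.
\end{equation}

Fix $\gamma\ge\delta_0^{-1/3}$ and put
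\[ Q=\gamma^{-3}\int_{\gamma^3}^{2\gamma^3}\{g>r\sigma\}\,dr,\qquad q=\E\tr gQ=\E\tr f\,TQ. \]
Then $0\le Q\le1$, and \eqref{cake} gives $\E Q\le\gamma^{-3}J_\sigma^{-1}(\E g)=\gamma^{-3}$. The identity $\tr g\{g>r\sigma\}=\tr(g-r\sigma)_++r\tr\sigma\{g>r\sigma\}$ shows that
\begin{equation}\label{q}
\E\tr(g-2\gamma^3\sigma)_+\le q,\qquad\E\tr\sigma Q\le\gamma^{-3}q.
\end{equation}
For $k\in\mathbb Z$ let $f_k=f\,1_{(\gamma^k,\gamma^{k+1}]}(f)$. Let $e_k^+,e_k^0,e_k^-$ be the spectral projections of $\sigma$ for the intervals
\[ (\gamma^{k-1},\infty),\qquad(\gamma^{k-R},\gamma^{k-1}],\qquad(0,\gamma^{k-R}]. \]
These projections are constant on $\Omega$. Since $f_k\le3\sum_\bullet e_k^\bullet f_ke_k^\bullet$, we have $q\le3(q^++q^0+q^-)$, where
\[ q^\bullet=\sum_k\E\tr(e_k^\bullet f_ke_k^\bullet\,TQ),\qquad\bullet\in\{+,0,-\}. \]
Summing geometric series gives
\[ \sum_k\gamma^{k+1}e_k^+\le2\gamma^2\sigma,\qquad\sum_k\gamma^{k+1}e_k^0\le2\gamma^{R+1}\sigma. \]
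Hence $q^+\le2\gamma^2\E\tr\sigma Q$. From $TQ\le1$ we get $q^-\le M(\gamma^R)$.

For the middle term let $Q_k=e_k^0Qe_k^0$. Then $\E Q_k\le\gamma^{-3}$ and $TQ_k\le e_k^0/R+(TQ_k-1/R)_+$. Proposition \ref{small} gives
\begin{align*}
q^0&\le\frac1R\sum_k\E\tr f_ke_k^0+\gamma^{-3R}\sum_k\gamma^{k+1}\E\tr Q_k\\
&\le\frac{M(\gamma)}R+2\gamma^{1-2R}\,\E\tr\sigma Q.
\end{align*}
By \eqref{q} we conclude that $q\le12q/\gamma+3M(\gamma)/R+3M(\gamma^R)$. As $\gamma\ge24$, this implies
\[ \E\tr(g-2\gamma^3\sigma)_+\le6M(\gamma)/R+6M(\gamma^R). \]
We substitute $r=2\gamma^3$ and use \eqref{ns}. The integral in \eqref{split} is then at most $\frac{36}R\Ent(f)$.
\end{proof}

\subsection{The midpoint term}
This part uses only the spectral gap.

\begin{lemma}\label{bulk}
If $\nu>0$ and $\nu e^{2\nu}\eta\le1$, then $\E\chi(g,\sigma)\le\frac2\nu\Ent(f)$.
\end{lemma}

\begin{proof}
Let $Z=J_{g+\sigma}^{-1}(g-\sigma)$. Since $\pm(g-\sigma)\le g+\sigma$, we have $\|Z\|\le1$. Moreover,
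\[ \tr ZJ_\sigma(Z)\le\tr ZJ_{g+\sigma}(Z)=\tr(g-\sigma)Z=\chi(g,\sigma). \]
Put $Y=TZ-\E Z$, so that $\|Y\|\le2$. The form $\tr xJ_\sigma(x)$ is a fixed Hilbert norm, and the spectral gap gives $\E\tr YJ_\sigma(Y)\le\eta\,\E\chi(g,\sigma)$. By \eqref{gibbs} and \eqref{stahl},
\[ \E\chi(g,\sigma)=\E\tr(f-\sigma)Y\le\frac1\nu\Ent(f)+\frac12\nu e^{2\nu}\eta\,\E\chi(g,\sigma). \qedhere\]
\end{proof}

\subsection{Subordination}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\nu=4(1+L)^2$. Since $\log\log16>1$, we may enlarge $C$ so that $t\ge t_*$ also implies $\nu e^{2\nu}\eta\le1$. Then \eqref{split} and Lemmas \ref{tail} and \ref{bulk} give \eqref{half}. The assumption that $f^{-1}$ is bounded is removed by continuity.

By the spectral theorem, \eqref{step} and the monotonicity of entropy,
\begin{align*}
\I_{A^\theta}(f)&\ge\frac\theta{\Gamma(1-\theta)}\int_0^\infty\big(\Ent(f)-\Ent(P_tf)\big)\frac{dt}{t^{1+\theta}}
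\ge\frac{t_*^{-\theta}}{2\Gamma(1-\theta)}\Ent(f).
\end{align*}
It remains to note that $(1-\theta)\Gamma(1-\theta)=\Gamma(2-\theta)\le1$.
\end{proof}

\begin{rem}\label{sub}
The same computation gives $\lambda(A^\theta)\ge\lambda(A)^\theta$, so Theorem \ref{endpoint} provides a bound which is uniform in $\theta$. It also applies to the generators $\Phi_F(A)=\int_0^\infty(I-P_t)F(t)\frac{dt}t$ of \cite{GJL}. Under (H), for every $F\ge0$ with $\int\min(1,t)F(t)\frac{dt}t<\infty$, we obtain $\lambda(\Phi_F(A))\ge\frac12\int_{t_*}^\infty F(t)\frac{dt}t$.
\end{rem}

\section{The endpoint $\theta=1$}

We first show that the return time may be replaced by a time at which the trace is close to $1$. The starting point is \eqref{diff}, as in \cite{GJLL}. The difference is that we move the test function $g$ towards $\E f$ at the points where the kernel is large.

\begin{prop}\label{trace}
Suppose that $A$ satisfies $\alpha$-LSI and $\Tr P_t\le1+10^{-7}$. Then $\lambda(A)\ge(48t+4128/\alpha)^{-1}$.
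\end{prop}

\begin{proof}
Let $a(x)=\|p_{t/2}(x,\cdot)-1\|_2$. Then $\E a^2\le10^{-7}$ and
\[ |p_t(x,y)-1|\le a(x)a(y). \]
Put $u=1+a$ and $b=1-1/u$, so that $0\le b\le\min(1,\log u)$. Given $f$, let
\[ \sigma=\E f,\qquad\chi=\chi(f,\sigma),\qquad g=b\sigma+f/u,\qquad\omega=P_tg. \]
Since $p_t(x,y)\le u(x)u(y)$, we have $\omega\le2u\sigma$. We make three estimates.

i) We have $f-g=b(f-\sigma)$ and $g+rf\ge b\min(1,r+1/u)(f+\sigma)$. Hence \eqref{comp} gives
\[ D(f\|g)\le\tfrac32\,b\,(\log u+1/u)\,\chi\le3\chi\log u. \]

ii) We split the upper bound \eqref{comp} for $D(f\|\sigma)$ at $r=1/u$. For $1/u\le r\le1$ the integrand is at most $\chi/r$. For $r\le1/u$ we use $\sigma+rf\ge(\omega+urf)/(2u)$, which gives
\[ \|f-\sigma\|_{\sigma+rf}^2\le4u\|f-\omega\|_{\omega+urf}^2+2\|\omega-\sigma\|_\sigma^2. \]
With the lower bound in \eqref{comp} we obtain
\[ D(f\|\sigma)\le\tfrac32\chi\log u+24D(f\|\omega)+\tfrac3u\|\omega-\sigma\|_\sigma^2. \]

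iii) Since $\E(f-\sigma)=0$, we can write $\omega(x)-\sigma=\E(\psi_x\cdot(f-\sigma))$ with $\psi_x(y)=p_t(x,y)/u(y)-1$. Here $|\psi_x(y)|\le u(x)b(y)$. By joint convexity and $\E(f+\sigma)=2\sigma$,
\[ \|\omega(x)-\sigma\|_\sigma^2\le2\,\E(\psi_x^2\chi)\le2u(x)^2\,\E(\chi\log u). \]

We integrate ii) and insert \eqref{diff}, i), iii) and $\E u\le2$. This gives
\begin{equation}\label{weighted}
\Ent(f)\le24t\,\I_A(f)+86\,\E(\chi\log u).
\end{equation}
The last term is controlled by the scalar inequality. Let $\varphi=\JS(f,\sigma)^{1/2}$. By \eqref{mid} we have $\chi\le12\varphi^2$ and $\varphi^2\le D(f\|\sigma)$. Virosztek's theorem and the same comparison give
\[ |\varphi(x)-\varphi(y)|^2\le\JS(f(x),f(y))\le\tfrac12\tr(f(x)-f(y))(\log f(x)-\log f(y)). \]
We integrate this against $\frac1{2r}\mu(dx)P_r(x,dy)$ and let $r\to0$. It follows that $\varphi$ is in the form domain and $\En(\varphi,\varphi)\le\frac12\I_A(f)$. By \eqref{entineq} and $\alpha$-LSI,
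\[ \E(\varphi^2\log u)\le\frac2\alpha\I_A(f)+10^{-7/2}\Ent(f). \]
Since $86\cdot12\cdot10^{-7/2}<1/2$, the assertion follows from \eqref{weighted}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{endpoint}]
We apply the hypercontractive mixing argument of Diaconis and Saloff-Coste \cite{DSC} to the kernel, viewed as a function on $\Omega\times\Omega$. We have $\|p_{s/2}\|_1=1$, $\|p_{s/2}\|_2^2=e^\dd$ and $p_{s/2+2r}=(P_r\otimes P_r)p_{s/2}$. With $\eta=e^{-\alpha r}$, hypercontractivity and H\"older's inequality give
\[ \Tr P_{s+4r}=\|p_{s/2+2r}\|_2^2\le\|p_{s/2}\|_{1+\eta}^2\le e^{2\eta\dd}. \]
Thus Proposition \ref{trace} applies with $t=s+C\alpha^{-1}\log(2+\dd)$.
\end{proof}

\section{Sub-Laplacians and representations}

\subsection{Compact manifolds and Lindblad generators}
Let $X$ be a H\"ormander system on a compact connected manifold. Then $\Delta_X$ has a bounded heat kernel and satisfies $\alpha$-LSI for some $\alpha>0$ \cite{LZ}. Hence (H) holds with $s=1/\alpha$. Put $\dd_X=\log\Tr e^{-\Delta_X/\alpha}$.

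\begin{cor}
For $0<\theta<1$,
\[ \lambda(\Delta_X^\theta)\ge c(1-\theta)\Big(\frac\alpha{\log\log(16+\dd_X)}\Big)^\theta. \]
Suppose that the manifold is a compact Lie group, that $X=\{X_j\}$ is right invariant, and that $U$ is a finite dimensional unitary representation with $U(\exp tX_j)=e^{itY_j}$. Let $\mathcal L=\sum_j[Y_j,[Y_j,\,\cdot\,]]$. Then $\mathcal L^\theta$ satisfies CLSI, relative to its fixed point algebra, with the same constant.
\end{cor}

\begin{proof}
The first assertion is Theorem \ref{main}. For the second we use the transference of \cite[Section 4]{GJL}. Put $f(x)=U(x)^{-1}\rho\,U(x)$. The map $\rho\mapsto f$ intertwines $e^{-t\mathcal L}$ with $P_t$, and hence $\mathcal L^\theta$ with $\Delta_X^\theta$. Moreover, $\E f=E(\rho)$, where $E$ is the conditional expectation onto the fixed point algebra. Thus $\Ent(f)=D(\rho\|E(\rho))$ and $\I_{\Delta_X^\theta}(f)=\tr\mathcal L^\theta(\rho)\log\rho$. The same argument applies to $U\otimes1$.
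\end{proof}

\subsection{Noncompact groups}

\begin{proof}[Proof of Corollary \ref{noncompact}]
CLSI implies the scalar LSI by the chain rule. Conversely, assume $\alpha$-LSI. By Theorem \ref{endpoint} it suffices to show that the heat trace is finite at some time.

The map $h\mapsto\psi=Z^{-1/2}e^{-V/2}h$ is unitary from $L_2(\mu)$ to $L_2(dx)$. For compactly supported Lipschitz functions $h$, which form a core for $\En$,
\[ \int|X\psi|^2dx=\E|Xh-\tfrac12hXV|^2\le2\En(h,h)+\tfrac K2\,\E\big(h^2(1+V)\big). \]
By \eqref{entineq},
\[ \tfrac12\E(h^2V)\le\tfrac4\alpha\En(h,h)+\E h^2\cdot\log\E e^{V/2}, \]
and $\E e^{V/2}<\infty$. Hence, for some finite $s$,
\[ \int\big(|X\psi|^2+V\psi^2\big)dx\le s\big(\En(h,h)+\E h^2\big). \]
Let $k_t$ be the convolution kernel of $e^{-t\Delta_X}$, which is bounded \cite{VSC}. The min-max principle and the Golden--Thompson inequality give
\[ \Tr e^{-s(A+1)}\le\Tr e^{-(\Delta_X+V)}\le\|k_1\|_\infty\int e^{-V}dx<\infty. \qedhere\]
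\end{proof}

\section{Examples and open problems}

\subsection{The CR sphere}
On $S^{2m+1}\subset\mathbb C^{m+1}$ the sub-Laplacian $A$ has eigenvalue $4jk+2m(j+k)$ on the harmonic polynomials of bidegree $(j,k)$. This space has dimension at most $\binom{m+j}j\binom{m+k}k$. The sharp subcritical Sobolev inequalities of Frank and Lieb \cite{FL} give $4m$-LSI as the exponent tends to $2$. For $s=1/(2m)$ we have $\Tr e^{-sA}\le(1-e^{-1})^{-2m-2}$, so that $\dd\le m+1$. Theorem \ref{main} and the upper bound by twice the spectral gap yield
\[ c(1-\theta)\Big(\frac m{\log\log(17+m)}\Big)^\theta\le\lambda(A^\theta)\le2(2m)^\theta. \]
In contrast, \eqref{barrier} gives $t_0\ge\log(4m+4)/(2m)$. So neither \eqref{old} nor the return time bound of \cite{GJLL} can exceed the order $(m/\log m)^\theta$.

\subsection{Finite Markov chains}
For an irreducible reversible chain with $|\Omega|\ge100$ states we may take $s=0$ and $\dd=\log|\Omega|$. Then
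\[ \lambda(A)\ge\frac{c\,\alpha}{\log\log|\Omega|},\qquad\lambda(A^\theta)\ge c(1-\theta)\Big(\frac\alpha{\log\log\log|\Omega|}\Big)^\theta. \]
The bound for $\lambda(A)$ in \cite{GJLL} has $1/\min_x\mu(x)$, which is at least $|\Omega|$, in place of $|\Omega|$.

\subsection{Gaussian type measures}
On a Heisenberg group let $V=\beta\varrho^2$, where $\beta>0$ and $\varrho$ is the control distance from the identity. Then $|XV|^2\le4\beta V$, and the scalar LSI is a theorem of Hebisch and Zegarli\'nski \cite{HZ}. By Corollary \ref{noncompact} and Remark \ref{sub}, $A^\theta$ satisfies CLSI for all $0<\theta\le1$.

The Ornstein--Uhlenbeck generator on $\mathbb R$ shows why we do not pass through $\Gamma\En$. It satisfies (H). However, starting points near infinity show that $\|e^{-tA^\theta}-\E\|_{1\to1}=2$ for all $t$, whereas $\Gamma\En$ would force this norm to decay \cite[Section 2]{GJL}.

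\subsection{Open problems}

\begin{prob}
1) Does $\alpha$-LSI alone imply \eqref{half} for $t\ge C/\alpha$?

2) Can $\log(2+\dd)$ in Theorem \ref{endpoint} be replaced by $\log\log(16+\dd)$, or by a constant?
\end{prob}

\end{document}
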